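# Sharp sampling rates for identifying a piecewise constant in time diffusion source from boundary point values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many point values of the boundary flux are needed to recover a source that is piecewise constant in time in the emission equation of fluorescence diffuse optical tomography. The domain $\Omega\subset\mathbb R^d$, $d\ge2$, and the coefficients are smooth, and the boundary condition is of Robin type. The spatial components range over the unit ball of $H^s(\Omega)$, $s>\max\{0,d/2-2\}$, so they may reach the observed boundary patch.

For a fixed time mesh we determine the order of the optimal worst-case $L^2$ error. For $N$ independent uniform samples in space and time it is $(\log N)^{-s}$, even with exact data. If each sampled position is read twice in the same mesh interval, it is $N^{-s/d}$, which no choice of $N$ points improves. With noise of size $e^{-L}$, the second rate becomes $\min\{N^{1/d},(NL)^{1/(d+2)},L\}^{-s}$. We also obtain the sharp rates for the emission field.

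On quasi-uniform meshes, the number of time steps that can all be recovered from exact data is of order $\log N$ for the first scheme, and of order $N^{1/(d+1)}$, up to a logarithmic factor, for the second. Statements on random samples hold with high probability.

## 1. Introduction.

### 1.1. Background and mathematical model.

In time-domain fluorescence diffuse optical tomography, fluorophores inside a tissue absorb light and emit it again, and the emitted light is recorded on the surface. After a rescaling of time, the density $u$ of emitted photons solves

$$
\begin{cases}
(\partial_t+A)u=\sum_{k=1}^K p_k(x)\chi_{[t_{k-1},t_k)}(t)&\text{in }\Omega\times(0,T),\\
u=0&\text{on }\Omega\times\{0\},\\
\partial_\nu u+\beta u=0&\text{on }\partial\Omega\times(0,T),
\end{cases}\tag{1.1}
$$

where $A=-\nabla\cdot\kappa\nabla+\mu_a$. The right-hand side is the semi-discrete model used by Sun, Zhang and Zhang [1] for the product of the fluorophore absorption and the excitation field. The mesh $0=t_0<\dots<t_K=T$ is known, and we call $(t_{k-1},t_k]$ the $k$th *frame*. The flux $\partial_\nu u=-\beta u$ is observed on a nonempty open set $\Gamma\subset\partial\Omega$.

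The following assumptions hold throughout.

- $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, connected and smooth.
- $\kappa,\mu_a\in C^\infty(\overline\Omega)$, $\kappa>0$, $\mu_a\ge0$, and $\beta>0$ is constant.
- The lengths $h_k=t_k-t_{k-1}$ satisfy $T/(\rho K)\le h_k\le\rho T/K$ for some $\rho\ge1$.
- The unknown $\vec p=(p_1,\dots,p_K)$ belongs to $\mathcal P=\{\vec p:\max_k\|p_k\|_{H^s(\Omega)}\le1\}$, where $s>\max\{0,d/2-2\}$.

The condition on $s$ makes point values of $u$ meaningful. Positive constants $c,C$ depend only on $\Omega,\Gamma,\kappa,\mu_a,\beta,T,\rho,s$, and $\asymp$ denotes a two-sided bound with such constants. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

A data-driven method sees the flux only on a finite *training set* $Z=((x_i,\tau_i))_{i=1}^N$ in $\Gamma\times(0,T]$. Our problem is

$$
\text{to find the best accuracy with which }\vec p\text{ and }u\text{ can be recovered from noisy flux values on }Z.\tag{1.2}
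$$

Put $\|\vec p\|_Z^2=N^{-1}\sum_i|\partial_\nu u(x_i,\tau_i)|^2$. For $0\le\delta<1$ set $L=\log(1/\delta)\in(0,\infty]$ and

$$
\mathcal E_p(Z,\delta)=\sup_{\vec p\in\mathcal P,\ \|\vec p\|_Z\le\delta}\ \max_k\|p_k\|,\qquad
\mathcal E_u(Z,\delta)=\sup_{\vec p\in\mathcal P,\ \|\vec p\|_Z\le\delta}\ \max_{0\le t\le T}\|u(t)\|.
$$

Up to a factor 2, these are the optimal worst-case generalization errors under noise of root mean square at most $\delta$. Indeed, the sources $\pm\vec p$ in the suprema are both compatible with zero data, so no method does better. Conversely, any element of $\mathcal P$ whose flux fits the data within $\delta$ has errors at most $2\mathcal E_p$ and $2\mathcal E_u$.

We compare two random training sets.

- A **scattered** set consists of $N$ independent uniform points of $\Gamma\times(0,T)$. This is how the data points are drawn in the experiments of [1].
- A **paired** set, with $N$ even, consists of $N/2$ independent pairs $(x,\tau),(x,\tau')$. Here $(x,\tau)$ is uniform in $\Gamma\times(0,T)$ and, given this point, $\tau'$ is uniform in the frame containing $\tau$.

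In both cases every point is uniformly distributed. Hence both give unbiased Monte Carlo quadratures of the same data loss.

### 1.2. Literature and outline.

Uniqueness for semi-discrete sources was proved in [2, 3] with an infinite observation time and in [1] with a finite one. Reconstruction from finitely many sensors on a disc is studied in [4]. Following the approach of [5], the paper [1] bounds the generalization error by the training errors, the noise and a quadrature term $N^{-\alpha/2}$. The error is measured there in a weak norm, which is controlled by the $L^2$ norm of the flux. No $L^2$ rate for the source is given, and an estimate for the emission field is explicitly left open.

For data that are continuous in time, logarithmic stability of heat source problems is well known; see [6] and its references. General mechanisms behind such instability are described in [7]. Less is known about finitely many samples. DeVore and Zuazua [8] recover an initial temperature on an interval at the optimal rate $N^{-s}$ from exact readings at rapidly increasing times, and [9, 10] extend their method. Finitely many random measurements are shown in [11] to identify finite-dimensional unknowns in analytic inverse problems. For direct sampling of Sobolev functions, independent uniform points lose at most a logarithmic factor [12]. We know of no earlier matching bounds in $N$ for boundary samples in dimension $d\ge2$, even when $K=1$.

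We prove that

$$
\mathcal E_p(Z,\delta)\asymp\Lambda^{-s},\qquad \mathcal E_u(Z,\delta)\asymp\Lambda^{-s-2},\tag{1.3}
$$

with $\Lambda$ given by the table, provided that $\Lambda\ge C_0K$ for a constant $C_0$. The first two rows hold with high probability. The last column refers to a fixed mesh.

| Training set | $\Lambda$ | Samples needed for $\Lambda\asymp L$ |
|---|---|---|
| scattered | $\min\{\log N,\ L\}$ | a power of $1/\delta$ |
| paired | $\min\{(N/K)^{1/d},\ (NL)^{1/(d+2)},\ L\}$ | of order $L^{d+1}$ |
| best possible | $\min\{(N/K)^{1/d},\ L\}$ | of order $L^{d}$ |

The entry $L$ is the familiar logarithmic ill-posedness. Our contribution is the dependence on $N$. With scattered points, no network, loss function or other method achieves an algebraic $L^2$ rate on $\mathcal P$. With exact data, a second reading at each position gives the best possible rate.

The reason is that in each frame the data consist of a transient part and a stationary part. The stationary part has only finite smoothness and can absorb one reading per position at polynomial cost. The difference of two readings eliminates it. This mechanism requires that sources may reach $\Gamma$, as they may in [1]; see Remark 4.1.

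The upper bounds rely on the propagation of smallness of Logunov and Malinnikova [13]. Its combination with the elliptic extension of [14] and with reflection follows [15]. Lemma 2.2 is a quantitative Robin counterpart of the Dirichlet boundary inequality in [6], where the passage from time derivatives to the elliptic extension is also used. The step from measure estimates to samples is the small-ball method [16].

Section 2 collects these tools. Section 3 proves a conditional stability estimate and constructs sources that a training set cannot detect. In Section 4, Theorems 1–3 establish the table and Theorem 4 bounds the number of recoverable frames.

## 2. Preliminaries.

### 2.1. Eigensystem and heat kernel of operator $A$.

With the Robin condition, $A$ is self-adjoint. Let $(\lambda_n,\varphi_n)$ be its real orthonormal eigensystem. Then $\lambda_1>0$, and we may take $\varphi_1>0$ on $\overline\Omega$. Let $P_R$ be the orthogonal projection onto $E_R=\operatorname{span}\{\varphi_n:\lambda_n\le R^2\}$. By Weyl's law, $\dim E_R\le CR^d$ for $R\ge1$, and $\dim E_R\ge cR^d$ for large $R$.

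Elliptic regularity and the Sobolev embedding give an integer $m$ such that

$$
\|f\|_{C^2(\overline\Omega)}+\|Af\|_{H^s}\le C\|A^mf\|,\qquad f\in D(A^m).\tag{2.1}
$$

In particular,

$$
\|e^{-tA}(1-P_R)f\|_\infty\le Ct^{-m}e^{-tR^2/2}\|f\|.\tag{2.2}
$$

The kernel $G_t$ of $e^{-tA}$ is dominated by the Neumann kernel and satisfies the Gaussian bound [17, Chapter 6]

$$
0\le G_t(x,x')\le Ct^{-d/2}e^{-c|x-x'|^2/t},\qquad x,x'\in\overline\Omega,\quad 0<t\le T+1.\tag{2.3}
$$

For $0<\varepsilon\le1$ and $x\in\overline\Omega$ we also have

$$
G_\varepsilon(x,x)\ge c\varepsilon^{-d/2},\qquad \|AG_\varepsilon(\cdot,x)\|_{H^s}\le C\varepsilon^{-m-d/4}.\tag{2.4}
$$

To see the first bound, test $G_{\varepsilon/2}(x,\cdot)$ against $\varphi_1$. This shows that its mass is at least $c$. By (2.3), half of the mass lies within distance $C\sqrt\varepsilon$ of $x$. Since $G_\varepsilon(x,x)=\|G_{\varepsilon/2}(x,\cdot)\|^2$, the Cauchy–Schwarz inequality gives the claim. The second bound follows from (2.1) and $G_\varepsilon(\cdot,x)=e^{-\varepsilon A/2}G_{\varepsilon/2}(\cdot,x)$.

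### 2.2. Propagation of smallness.

Let $\mathcal C$ denote the $(n-1)$-dimensional Hausdorff content in $\mathbb R^n$. On subsets of a hyperplane it is comparable to the Lebesgue measure of that hyperplane.

**Lemma 2.1** (Logunov–Malinnikova). *Let $O'\Subset O\subset\mathbb R^n$ be bounded domains and let $B$ be a symmetric, uniformly elliptic, Lipschitz matrix. Suppose that $\operatorname{div}(B\nabla V)=0$ and $|\nabla V|\le1$ in $O$.*

*(a) If $|\nabla V|\le\eta$ on a set $E\subset O'$ with $\mathcal C(E)\ge c_*>0$, then $|\nabla V|\le C\eta^\theta$ on $O'$.*

*(b) If $\sup_{O'}|\nabla V|\ge e^{-b}$ with $b\ge1$, then for all $a>0$,*

$$
\mathcal C\big(\{z\in O':|\nabla V(z)|\le e^{-a}\}\big)\le Ce^{-ca/b}.
$$

*Here $c$, $C$ and $\theta\in(0,1)$ depend only on $O,O',B$ and, in (a), on $c_*$.*

Part (a) is [13, Theorem 5.1]. Part (b) is [13, Lemmas 5.2 and 5.3], applied on finitely many small cubes covering $O'$. In those lemmas, $|\nabla V|$ is normalized by its supremum on the cube and $b$ is its doubling index. By (a), the supremum on each cube, and on each ball of comparable size, is at least $e^{-Cb}$. The almost monotonicity [13, (20)] then bounds the index by $Cb$, which gives the form above.

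For $n=2$, $B=I$ and simply connected $O$, the lemma applies with a holomorphic function in place of $\nabla V$. This case is classical.

For $f\in E_R$ define

$$
U_f(x,y)=\big(\cosh(y\sqrt A)f\big)(x)=\sum_{j\ge0}\frac{y^{2j}}{(2j)!}A^jf(x).
$$

**Lemma 2.2.** *Let $R\ge1$, $f\in E_R$, $\|f\|=1$ and $a>0$. Then the set*

$$
F=\Big\{x\in\partial\Omega:\max_{|y|\le1}|U_f(x,y)|\le e^{-a}\Big\}
$$

*has surface measure at most $Ce^{-ca/R}$.*

*Proof.* We may assume that $F\neq\emptyset$ and that $a/R$ exceeds a large constant. Put $W=\varphi_1(x)\cosh(y\sqrt{\lambda_1})$ and $V=U_f/(Me^{3R}W)$, where $M$ is a constant. Both $U_f$ and $W$ are annihilated by $\partial_y^2-A$ and satisfy the Robin condition. Hence

$$
\nabla_x\cdot(\kappa W^2\nabla_xV)+\partial_y(W^2\partial_yV)=0,\qquad \partial_\nu V=0\ \text{ on }\partial\Omega\times\mathbb R.
$$

In boundary normal coordinates $(x',x_d)$, the coefficient matrix has no entries mixing $x_d$ with the other variables. Even reflection in $x_d$ therefore gives a solution of an equation with Lipschitz coefficients.

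Fix finitely many interior and reflected charts $O'\Subset O$, contained in $\{|y|<2\}$, such that the sets $O'$ cover $\overline\Omega\times[-1,1]$. By (2.1), we can choose $M$ so that $|V|\le e^{-a}$ on $F\times[-1,1]$, and so that the gradient and the second derivatives of $V$ are bounded by 1 in every chart.

Since $\|f\|=1$, we have $\sup|V(\cdot,0)|\ge ce^{-3R}$. As $F\ne\emptyset$, it follows that $|\nabla V|\ge ce^{-3R}$ somewhere on $\Omega\times\{0\}$. Applying Lemma 2.1(a) along chains of overlapping charts gives $\sup_{O'}|\nabla V|\ge e^{-CR}$ in every chart.

Now work in a boundary chart and put $\sigma=e^{-a/3}$. By Lemma 2.1(b), the part of $F\times[-1,1]$ in $O'$ where $|\nabla V|\le d\sigma$ has measure at most $Ce^{-ca/R}$.

On the remaining part, $|V|\le\sigma^3$ and some tangential partial derivative exceeds $\sigma$ in modulus, because $\partial_{x_d}V=0$. Divide each line in that coordinate direction into at most $C/\sigma$ intervals of length at most $\sigma/2$. On an interval containing such a point, the derivative keeps its sign and has modulus at least $\sigma/2$. So $|V|\le\sigma^3$ on a portion of length at most $4\sigma^2$. By Fubini's theorem, the remaining part has measure at most $C\sigma$. Summing over the charts completes the proof. ∎

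### 2.3. Random sampling in finite-dimensional spaces.

**Lemma 2.3.** *Let $\xi,\xi_1,\dots,\xi_n$ be independent and identically distributed random vectors. Let $\mathcal V$ be a linear space of real Borel functions of dimension at most $D\ge1$. If $n\ge CD$, then with probability at least $1-e^{-cn}$, simultaneously for all $g\in\mathcal V$ and $\eta>0$,*

$$
\mathbb P(|g(\xi)|>\eta)>\tfrac14\quad\Longrightarrow\quad\#\{i:|g(\xi_i)|>\eta\}\ge n/8.
$$

*The constants are absolute.*

*Proof.* Under the map given by a basis of $\mathcal V$, each set $\{|g|>\eta\}$ is the preimage of a union of two half-spaces. These sets therefore form a class of Vapnik–Chervonenkis dimension at most $CD$. By [18, Section 8.3], the largest difference between their empirical and true probabilities has expectation at most $C\sqrt{D/n}\le1/16$. By the bounded differences inequality, it exceeds $1/8$ with probability at most $e^{-n/128}$. ∎

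## 3. Conditional stability and undetected sources.

### 3.1. Representation of the forward operator.

Put $\phi_k=A^{-1}p_k$ and $f_k=\phi_k-u(t_{k-1})$. Then

$$
u(t_{k-1}+t)=\phi_k-e^{-tA}f_k,\qquad 0\le t\le h_k.\tag{3.1}
$$

We have $\|u(t)\|\le\lambda_1^{-1}\max_k\|p_k\|$. Thus $\|f_k\|\le C$ and $\|\phi_k\|_{H^{s+2}}\le C$ for $\vec p\in\mathcal P$. Since $u(t_k)-u(t_{k-1})=(1-e^{-h_kA})f_k$, the transient parts determine the source:

$$
p_k=Af_k+\sum_{j<k}(1-e^{-h_jA})Af_j.\tag{3.2}
$$

### 3.2. Conditional stability modulo the stationary part.

**Proposition 3.1.** *There is a constant $C_1\ge1+T$ with the following property. Suppose that*

$$
C_1/R\le\ell\le T/(2\rho K),\qquad \eta=e^{-\ell R^2/4}.\tag{3.3}
$$

*For $\vec p\in\mathcal P$ put $v_k(x,t)=(e^{-tA}P_Rf_k)(x)$.*

*(a) For $x\in\overline\Omega$ and $\ell\le t\le h_k$, we have $|u(x,t_{k-1}+t)-\phi_k(x)+v_k(x,t)|\le\eta/4$.*

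*(b) If $\|\vec p\|_Z\le\eta^4$, then $|u|>\eta/4$ at fewer than $N\ell/(64T)$ points of $Z$.*

*(c) Suppose that for each $k$ there is a Borel function $\gamma_k$ on $\Gamma$ such that $|v_k(x,t)-\gamma_k(x)|>\eta$ on at most a quarter of $\Gamma\times(\ell,2\ell)$, in measure. Then*

$$
\max_k\|p_k\|\le CR^{-s},\qquad \max_t\|u(t)\|\le CR^{-s-2}.
$$

*Proof.* Condition (3.3) gives $1\le K\le R$, $1/\ell\le R$ and $\eta\le e^{-C_1R/4}$. The constants below do not depend on $C_1$.

By (3.1) and (2.2), the left side in (a) is at most $CR^m\eta^2$. By Chebyshev's inequality, the number of points in (b) is at most $16\beta^{-2}N\eta^6$. Both claims follow when $C_1$ is large.

For (c), fix $k$. Let $F$ be the set of $x\in\Gamma$ such that $|v_k(x,\cdot)-\gamma_k(x)|\le\eta$ on at least half of $(\ell,2\ell)$. Then $|F|\ge|\Gamma|/2$. By (2.1), $|v_k|\le CR^{2m}$ for $\operatorname{Re}t\ge0$, and hence $|\gamma_k|\le CR^{2m}$ on $F$.

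For $x\in F$, apply Lemma 2.1(a) to the holomorphic function $v_k(x,\ell z)-\gamma_k(x)$ on $\{\operatorname{Re}z>0,\ |z|<4\}$. We obtain

$$
|v_k(x,t)-\gamma_k(x)|\le CR^{2m}\eta^\theta,\qquad |t-\ell|\le\ell/2.
$$

Cauchy's estimates remove $\gamma_k$ and give

$$
|A^je^{-\ell A}P_Rf_k(x)|\le CR^{2m}\eta^\theta\,j!\,(2/\ell)^j,\qquad j\ge1.
$$

Set $f=Ae^{-\ell A}P_Rf_k$. Since $j!\,(j+1)!\le(2j)!$, we have on $F\times[-1,1]$

$$
|U_f|\le CR^{2m}\eta^\theta(2/\ell)e^{2/\ell}\le e^{CR}\eta^\theta .
$$

If $f\neq0$, apply Lemma 2.2 to $f/\|f\|$ with $a$ a large multiple of $R$, so that the exceptional set has measure less than $|\Gamma|/2$. This yields $\|f\|\le e^{CR}\eta^\theta$. With $r^2=\theta R^2/8$ and $C_1$ large,

$$
\|AP_rf_k\|\le e^{\ell r^2}\|f\|\le e^{CR-\theta\ell R^2/8}\le e^{-R}.
$$

By (3.2), $\|P_rp_k\|\le Re^{-R}$ for every $k$.

Let $s'=\min\{s,1\}$, so that $D(A^{s'/2})=H^{s'}(\Omega)$. Interpolating between $L^2$ and $H^s$ gives

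$$
\|p_k\|\le Re^{-R}+Cr^{-s'}\|p_k\|_{H^{s'}}\le Re^{-R}+CR^{-s'}\|p_k\|^{1-s'/s}.
$$

Hence $\|p_k\|\le CR^{-s}$. Finally, Duhamel's formula gives

$$
\|u(t)\|\le\lambda_1^{-1}\max_k\|P_rp_k\|+r^{-2}\max_k\|p_k\|\le CR^{-s-2}.\qquad∎
$$

### 3.3. Construction of undetected sources.

**Lemma 3.2.** *For $R\ge1$ there is a subspace $X_R\subset C_c^\infty(\Omega)\cap E_R^\perp$ with $\dim X_R>R^d$ such that every $\phi\in X_R$ satisfies $\|A\phi\|_{H^s}\le CR^{s+2}\|\phi\|$ and*

$$
|e^{-tA}\phi(x)|\le C\exp\big(-c(t^{-1}+R+tR^2)\big)\|\phi\|,\qquad x\in\partial\Omega,\quad 0<t\le T.\tag{3.4}
$$

*Proof.* Fix a ball with closure in $\Omega$ and a nonzero $\zeta\in C_c^\infty(\mathbb R^d)$. For a large constant $M$, more than $\dim E_R+R^d$ translates of $\zeta(MR\,\cdot)$ have disjoint supports in that ball. On their span, $\|\phi\|_{H^j}\le C_jR^j\|\phi\|$ for integers $j$, and by interpolation for $j=s+2$. Let $X_R$ be the intersection of this span with $E_R^\perp$.

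On $\partial\Omega$, (2.3) gives $|e^{-tA}\phi|\le Ce^{-c/t}\|\phi\|$. Take the geometric mean of this bound and (2.2), absorb the power of $t$ into the exponential, and use $R\le t^{-1}+tR^2$. This proves (3.4). ∎

Fix a small constant $c_0$. A *test source of level $R$* is $\vec p=(A\phi_k)_k$ with $\phi_k\in X_R$ and $\max_k\|\phi_k\|=c_0R^{-s-2}$. It satisfies

$$
2\vec p\in\mathcal P,\qquad \max_k\|p_k\|\ge c_0R^{-s},\qquad \max_t\|u(t)\|\ge\tfrac14c_0R^{-s-2},\tag{3.5}
$$

where the last bound requires $R^2\ge\rho K/T$. Indeed, in that case $h_kR^2\ge1$, and

$$
\tfrac12\|\phi_k\|\le\|(1-e^{-h_kA})\phi_k\|=\|u(t_k)-e^{-h_kA}u(t_{k-1})\|.
$$

We call the test source *terminal* if $\phi_k=0$ for $k<K$. Then $u=0$ up to time $t_{K-1}$, and $u(x,t_{K-1}+t)=-e^{-tA}\phi_K(x)$ on $\partial\Omega$.

The next two propositions give lower bounds of the form

$$
\mathcal E_p(Z,\delta)\ge c\Lambda^{-s},\qquad \mathcal E_u(Z,\delta)\ge c\Lambda^{-s-2}.\tag{3.6}
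$$

**Proposition 3.3.** *Let $\Lambda$ be either $L$ or $(N/K)^{1/d}$, and suppose that $K\le\Lambda<\infty$. Then (3.6) holds for every training set of $N$ points.*

*Proof.* Take $R=M\Lambda$ with a large constant $M$, so that (3.5) applies. If $\Lambda=L$, then by (3.4) a terminal test source has flux at most $Ce^{-cML}\le\delta$ everywhere. If $\Lambda=(N/K)^{1/d}$, then $(X_R)^K$ has dimension greater than $N$, so some test source has zero flux on $Z$. ∎

For $0<q\le1/2$, call $Z$ *$q$-separated* if its points in the last frame have positions at mutual distance at least $q$, and times at least $t_{K-1}+q$.

**Proposition 3.4.** *Let $Z$ be $q$-separated and put $\Lambda=\log(1/q)$. If $\Lambda\ge K$, then (3.6) holds with $\delta=0$. If $K\ge C\Lambda$ with a sufficiently large constant $C$, then $\mathcal E_p(Z,0)\ge c$.*

*Proof.* Let $(x_j,t_{K-1}+\sigma_j)$, $1\le j\le n$, be the points in the last frame. Separation gives $n\le Cq^{1-d}$. For the source $(0,\dots,0,A\psi)$, the value of $u$ at the $j$th point is

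$$
Y_j\psi=(\psi-e^{-\sigma_jA}\psi)(x_j).
$$

Put $G^i=G_\varepsilon(\cdot,x_i)$. By (2.3), uniformly in $0<\varepsilon\le1$,

$$
|Y_jG^i-\mathbf 1_{i=j}\,G_\varepsilon(x_i,x_i)|\le Cq^{-d}.\tag{3.7}
$$

Take $\varepsilon=cq^4$ with $c$ small. By (2.4), each diagonal entry of the matrix $(Y_jG^i)$ exceeds by at least 1 the sum of the moduli of the other entries in its row. The inverse matrix therefore has norm at most 1 on $\ell^\infty$.

Given a terminal test source with last component $A\phi$, we can thus find $\psi$ in the span of the $G^i$ such that

$$
Y_j\psi=Y_j\phi\ \text{ for all }j,\qquad \|A\psi\|_{H^s}\le q^{-C}\max_j|Y_j\phi|.
$$

Here we used the second bound in (2.4). The source $(0,\dots,0,A(\phi-\psi))$ has exactly zero flux on $Z$.

For the first claim, take the level $R=M\Lambda$. By (3.4), $\|A\psi\|_{H^s}\le Ce^{CR/M-cR}$. For large $M$ this is an arbitrarily small multiple of $R^{-s-2}$. So the corrected source lies in $\mathcal P$ and satisfies the lower bounds in (3.5) with halved constants.

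For the second claim, take $R=1$. Since $\sigma_j\le\rho T/K$, (3.4) gives $\|A\psi\|_{H^s}\le Ce^{C\Lambda-cK}$. This is as small as we please when $K/\Lambda$ is large. ∎

To treat many frames with paired samples, we need to know that the difference of two readings is rarely very small.

**Lemma 3.5.** *Let $N\ge3$, $1\le R\le N$ and $N^{-3}\le h\le1/R$. Let $f\in E_R$ with $\|f\|=1$, and let $(x,\sigma,\sigma')$ be uniform in $\Gamma\times(0,h)^2$. With probability at least $1-N^{-2}$,*

$$
|e^{-\sigma A}f(x)-e^{-\sigma'A}f(x)|\ge\exp(-CR\log^3N).
$$

*Proof.* Apply Lemma 2.2 to $Af/\|Af\|$ with $a=CR\log N$. Outside a set of $x$ of probability at most $N^{-2}/2$,

$$
\sum_{j\ge0}\frac{|A^{j+1}f(x)|}{(2j)!}\ge\lambda_1e^{-a}.
$$

For $j\ge1$ the $j$th term is at most $CR^{2m+2}(eR/2j)^{2j}$. So for an integer $J\le CR\log N$, the terms with $j\ge J$ sum to less than $\lambda_1e^{-a}/2$. Hence $|A^jf(x)|\ge ce^{-a}$ for some $1\le j\le J$.

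Fix such an $x$ and any $\sigma'$, and put $g(t)=e^{-tA}f(x)-e^{-\sigma'A}f(x)$. By Cauchy's estimate,

$$
\max_{|t|\le h}|g(t)|\ge\frac{h^j}{j!}|A^jf(x)|\ge\exp(-CR\log^2N).
$$

Since $hR^2\le R$, we also have $|g|\le e^{CR}$ for $|t|<3h$. Apply Lemma 2.1(b) to $e^{-CR}g(hz)$, with $O=\{|z|<3\}$, $O'=\{|z|<2\}$ and $b=CR\log^2N$. The asserted bound follows outside a set of $\sigma$ of probability at most $N^{-2}/2$. ∎

## 4. Generalization error estimates.

In this section $C_0$ is a sufficiently large constant. In the proofs, a small constant $\epsilon$ is fixed before $C_0$.

### 4.1. Scattered training sets.

A scattered set is $N^{-3}$-separated with probability at least $1-C/N$. Indeed, two given positions are closer than $q$ with probability at most $Cq^{d-1}$, and a given time lies in $(t_{K-1},t_{K-1}+q)$ with probability at most $q/T$.

**Theorem 1.** *Let $Z$ be scattered and suppose that $\Lambda=\min\{\log N,L\}\ge C_0K$. With probability at least $1-C/N$,*

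$$
\mathcal E_p(Z,\delta)\asymp\Lambda^{-s},\qquad \mathcal E_u(Z,\delta)\asymp\Lambda^{-s-2}.
$$

*Proof.* The lower bounds follow from Proposition 3.3 if $\Lambda=L$, and from Proposition 3.4 with $q=N^{-3}$ otherwise.

For the upper bounds, take $R=\epsilon\Lambda$ and $\ell=C_1/R$. Then (3.3) holds with $\eta=e^{-C_1\epsilon\Lambda/4}$, and $\delta\le\eta^4$ for small $\epsilon$.

The functions $\phi_k$ are bounded in $C^\alpha(\overline\Omega)$ for some $\alpha\in(0,1)$. Let $\mathcal W$ consist of the functions on $\Gamma$ that are constant on the cubes of a grid of side $c\eta^{1/\alpha}$. Each $\phi_k|_\Gamma$ is uniformly within $\eta/4$ of some $\gamma_k\in\mathcal W$. For small $\epsilon$, the space

$$
\mathcal V=\{e^{-tA}f(x)-\gamma(x):f\in E_R,\ \gamma\in\mathcal W\}
$$

has dimension at most $CR^d+C\eta^{-d/\alpha}\le C\sqrt N$.

Let $n_k$ count the points of $Z$ with $\tau_i-t_{k-1}\in(\ell,2\ell)$. Given $n_k$, these points are independent and uniform in their window. We apply Chernoff's bound and Lemma 2.3. Outside an event of probability at most $2Ke^{-cN/\log N}\le C/N$, we have $n_k\ge N\ell/(2T)$ for all $k$, and the conclusion of that lemma holds for $\mathcal V$ in every window.

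Let $\vec p\in\mathcal P$ with $\|\vec p\|_Z\le\delta$. If the hypothesis of Proposition 3.1(c) failed for some $\gamma_k$, then $|v_k-\gamma_k|>\eta$ at $n_k/8$ or more sample points. By part (a), $|u|>\eta/2$ at these points, which contradicts part (b). Hence part (c) applies and gives the upper bounds. ∎

**Remark 4.1.** The logarithmic rate depends on sources that reach $\Gamma$. Suppose instead that all $p_k$ vanish within a fixed distance of $\Gamma$. Write

$$
\phi_k=\int_0^{1/R'}e^{-tA}p_k\,dt+e^{-A/R'}\phi_k .
$$

By (2.2) and (2.3), $\phi_k$ is within $Ce^{-cR'}$ of $e^{-A/R'}P_{R'}\phi_k$ on $\Gamma$. In the proof above we may then take $\mathcal W=E_{R'}|_\Gamma$ with $R'=CR$, and we need only $N/R\ge CR^d$. For a fixed mesh and exact data, this gives the bound $CN^{-s/(d+1)}$ on the smaller class, with constants depending also on that distance.

### 4.2. Paired and optimal training sets.

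**Theorem 2.** *Let $Z$ be paired and suppose that*

$$
\Lambda=\min\{(N/K)^{1/d},\ (NL)^{1/(d+2)},\ L\}\ge C_0K.
$$

*With probability at least $1-Ce^{-c\Lambda^d}$,*

$$
\mathcal E_p(Z,\delta)\asymp\Lambda^{-s},\qquad \mathcal E_u(Z,\delta)\asymp\Lambda^{-s-2}.
$$

*Proof.* We begin with the lower bounds. By Proposition 3.3, only the case $\Lambda^{d+2}=NL$ remains. Call a point of $Z$ *early* if its time lies in $(t_{K-1},t_{K-1}+L/\Lambda^2]$. The number of early points is a sum of two binomial variables, each of mean at most $\Lambda^d/(2T)$. It is therefore at most $2\Lambda^d/T$ with probability at least $1-2e^{-c\Lambda^d}$.

Take $R=M\Lambda$ with $M$ large. Since $\dim X_R>R^d\ge2\Lambda^d/T$, there is a terminal test source of level $R$ whose flux vanishes at all early points. At the later points, (3.4) bounds its flux by $Ce^{-cR}e^{-cM^2L}\le\delta$. Now (3.5) gives (3.6).

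For the upper bounds, put

$$
R=\epsilon\Lambda,\qquad \ell=\min\{T/(2\rho K),\ L/R^2\}.\tag{4.1}
$$

Since $L/R\ge1/\epsilon$ and $\Lambda\ge C_0K$, condition (3.3) holds. Moreover $\delta\le\eta^4$, and the definition of $\Lambda$ gives $N\ell\ge c\Lambda^d$.

Write a pair in frame $k$ as $(x,t_{k-1}+t),(x,t_{k-1}+t')$. Call it *useful* if $t\in(\ell,2\ell)$ and $t'\ge\ell$. The number $n_k$ of useful pairs has mean at least $N\ell/(4T)$. Thus, with probability at least $1-e^{-c\Lambda^d}$,

$$
n_k\ge N\ell/(8T),\qquad n_k\ge c\Lambda^d,\tag{4.2}
$$

where $c$ does not depend on $\epsilon$. Given $n_k$, the useful triples $(x,t,t')$ are independent and have a common product law, with $(x,t)$ uniform in $\Gamma\times(\ell,2\ell)$.

For small $\epsilon$, Lemma 2.3 applies to

$$
\mathcal V=\{e^{-tA}f(x)-e^{-t'A}f(x):f\in E_R\},
$$

whose dimension is at most $C\epsilon^d\Lambda^d$. The total probability of failure over all frames is at most $2Ke^{-c\Lambda^d}\le Ce^{-c\Lambda^d/2}$.

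Let $\vec p\in\mathcal P$ with $\|\vec p\|_Z\le\delta$. The stationary part $\phi_k(x)$ is the same at both points of a pair. So by Proposition 3.1(a), a useful pair with $|v_k(x,t)-v_k(x,t')|>\eta$ contains a point where $|u|>\eta/4$. By part (b) and (4.2), there are fewer than $n_k/8$ such pairs. Lemma 2.3 gives

$$
\mathbb P\big(|v_k(x,t)-v_k(x,t')|>\eta\big)\le\tfrac14 .
$$

By Fubini's theorem the same inequality holds for some fixed $t'$. Proposition 3.1(c), with $\gamma_k=v_k(\cdot,t')$, completes the proof. ∎

The middle term in Theorem 2 arises because uniform times put few samples near the start of a frame. It disappears when the times can be chosen.

**Theorem 3.** *Suppose that $\Lambda=\min\{(N/K)^{1/d},L\}\ge C_0K$. Every training set of $N$ points satisfies (3.6). There is a training set of $N$ points, depending on $\delta$, for which (1.3) holds.*

*Proof.* The first assertion is Proposition 3.3. For the second, define $R$ and $\ell$ by (4.1), so that again (3.3) holds and $\delta\le\eta^4$. In each frame draw $n_k=\lfloor N/(2K)\rfloor$ independent pairs with $(x,t,t')$ uniform in $\Gamma\times(\ell,2\ell)^2$. Place the remaining points arbitrarily. Since $n_k\ge N/(4K)$, both inequalities in (4.2) hold. The rest of the preceding proof applies without change and succeeds with positive probability. ∎

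### 4.3. The number of recoverable frames.

For exact data, Theorems 1 and 2 show that $\mathcal E_p\to0$ in probability as $N\to\infty$, provided that $K\le c\log N$ for scattered sets and $K\le cN^{1/(d+1)}$ for paired sets. The first restriction is sharp up to a constant, and the second up to a logarithmic factor.

**Theorem 4.** *Suppose that $Z$ is scattered and $K\ge C_0\log N$, or that $Z$ is paired and $K\ge C_0N^{1/(d+1)}\log^3N$. Then $\mathcal E_p(Z,0)\ge c$ with probability at least $1-C/N$.*

*Proof.* We may assume that $N$ is large. The scattered case is Proposition 3.4 with $q=N^{-3}$.

Let $Z$ be paired. If $h_K<N^{-3}$, then with the required probability the last frame contains no sample, and the claim is clear. So assume $h_K\ge N^{-3}$.

Describe the pairs in the last frame by $(x_j,\sigma_j,\sigma_j')$, $1\le j\le n$, with times counted from $t_{K-1}$. Put $R=MN^{1/(d+1)}$ with a large constant $M$. With probability at least $1-C/N$, we have $n\le\dim E_R$, the $x_j$ are at mutual distance at least $N^{-3}$, and $\sigma_j,\sigma_j'\ge N^{-3}$. For large $C_0$ we also have $h_K\le1/R$.

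Define $Y_j$ as in the proof of Proposition 3.4, and

$$
D_j\psi=e^{-\sigma_jA}\psi(x_j)-e^{-\sigma_j'A}\psi(x_j).
$$

Condition on a value $n\le\dim E_R$ and on all triples except the $i$th. Some unit vector of $E_R$ is annihilated by all $D_j$ with $j\ne i$, and Lemma 3.5 applies to this vector and the $i$th triple. Take a union bound over $i$. Outside a further event of probability at most $1/N$, there are $g_i\in E_R$ with

$$
D_jg_i=\mathbf 1_{i=j},\qquad \|g_i\|\le H:=\exp(CR\log^3N).
$$

Note that $H$ exceeds every fixed power of $N$ when $N$ is large.

Put $\Pi\psi=\psi-\sum_i(D_i\psi)g_i$, so that $D_j\Pi\psi=0$ for all $j$. For $G^i=G_\varepsilon(\cdot,x_i)$, (2.3) gives $|D_jG^i|\le CN^{3d}$. Together with (2.1) and (3.7), this shows that

$$
|Y_j\Pi G^i-\mathbf 1_{i=j}\,G_\varepsilon(x_i,x_i)|\le H^2,\qquad 0<\varepsilon\le1.
$$

For $\varepsilon=H^{-3}$, (2.4) gives $G_\varepsilon(x_i,x_i)\ge cH^3\ge1+NH^2$. Hence the matrix $(Y_j\Pi G^i)$ has an inverse of norm at most 1 on $\ell^\infty$.

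Take a terminal test source of level 1 with last component $A\phi$. By (3.4), $|Y_j\phi|+|D_j\phi|\le Ce^{-cK}$. We can therefore choose coefficients $|a_i|\le H^2e^{-cK}$ such that

$$
\widetilde\phi=\Pi\Big(\phi-\sum_ia_iG^i\Big)
$$

is annihilated by every $Y_j$ and every $D_j$. The two values of $u$ on the $j$th pair are $Y_j\widetilde\phi$ and $Y_j\widetilde\phi+D_j\widetilde\phi$. So the source $(0,\dots,0,A\widetilde\phi)$ has zero flux on $Z$.

By (2.1) and (2.4), $\|A(\widetilde\phi-\phi)\|_{H^s}\le H^Ce^{-cK}$, which is as small as we please when $C_0$ is large. By (3.5), the source belongs to $\mathcal P$ and $\|A\widetilde\phi\|\ge c_0/2$. ∎

## 5. Conclusion and remark.

For smooth media and $\Lambda\ge C_0K$, we have determined the optimal generalization error, for both the source and the emission field, under scattered, paired and optimal sampling. By Proposition 3.4, the gain from pairing needs very accurate coincidence of positions: for a fixed mesh, every $N^{-a}$-separated training set, with any fixed $a>0$, has at best a logarithmic rate.

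The results concern the information contained in the samples. The upper bounds apply to any admissible source whose exact flux fits the data. For a trained network, the flux error caused by its equation residuals must be included in $\delta$, and we make no claim about convergence of the training.

Three questions remain open here. The first is whether the factor $\log^3N$ in Theorem 4 can be removed. The second is whether a specially chosen training set can resolve substantially more than $N^{1/(d+1)}$ frames. The third is the exact rate of scattered sampling for the class in Remark 4.1.
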